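# Conditional Swap Regret without Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Mohri and Yang that $k$-gram conditional swap regret can be bounded by $O(\sqrt{N^kT\log N})$ with $N$ actions and $T$ rounds. Exponential weights turns any strategy into one that is nearly as good as all of its conditional swaps. We repeat this operation and play the average of the resulting strategies, and the regret telescopes. The proof uses no stationary distribution, fixed point or minimax theorem, and relies on no cited result. The same argument gives the state-dependent and bandit bounds, as well as a $\sqrt T$ bound against adversaries with bounded memory.

## 1 Introduction

In on-line learning, a player repeatedly chooses one of $N$ actions and is judged by its *regret*, the loss it would have saved by acting differently. *External regret* takes a single fixed action as the alternative [13]. *Swap regret* allows each action to be replaced by another [4]. The *$k$-gram conditional swap regret* of Mohri and Yang [14] lets the replacement depend on the previous $k-1$ actions as well. Their main result is an algorithm with regret $O(\sqrt{N^kT\log N})$ [14, Theorems 2 and 3], which they later extended to transducers [15].

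The difficulty is that the benchmark moves with the player's own behavior. The usual remedy is a fixed point. Following Blum and Mansour [4], the proof in [14] assembles $N^k$ learners into Markov chains, plays a stationary distribution, divides the loss among the learners, and adds their small-loss bounds by Jensen's inequality. The shortest proof we know of adapts [19, 10]: run exponential weights over all swap functions and play a fixed point of their weighted average. Other approaches to swap-type regret use minimax duality and a martingale bound [18], approachability [1], or variational inequalities [6].

In this paper, we show that the remedy is unnecessary. As an illustration, picture a line of investment advisers, each of whom learns to correct the recommendations of the one before. An adviser with large regret is followed by one with a much smaller loss. Since cumulative losses lie between $0$ and $T$, this cannot happen often, so the average adviser has small regret. Nobody in the line has to compete with modifications of their own advice.

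The ingredients have precedents. The correction step is exponential weights [13, 8], used much as in the "calibeating" of Foster and Hart [7]. Dagan et al. [5] and Peng and Rubinstein [17] bound swap regret by averaging over levels and telescoping. Their levels are time scales, so there are only logarithmically many and the rate is not $\sqrt T$. The closest work is that of Zhang et al. [20], who average the iterates of one map to obtain an approximate fixed point and pass it to the reduction of [10]. That route has three steps: an external regret bound, a telescoping sum, and the fixed-point reduction. We use a separate learner at each level and telescope their cumulative losses, which leaves only the first two. To our knowledge, this argument is new.

Sections 2 and 3 contain the complete proof. Sections 4–6 give extensions that it does not depend on.

## 2 Learning set-up and model

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $k\ge1$. In round $t=1,\dots,T$, the player draws an action $a_t$ from a distribution $p^t$ and then sees a loss vector $f^t\in[0,1]^N$. Write $h_t=(a_{t-1},\dots,a_{t-k+1})$ for the recent history. Action sequences are padded with the action $1$ at times $t\le0$.

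Let $\mathcal C_k$ be the set of all maps $\varphi\colon\mathcal N^k\to\mathcal N$. For $\mathcal C\subseteq\mathcal C_k$, the regret of an algorithm $\mathcal A$, as defined in [14], is

$$
\operatorname{Reg}_{\mathcal C}(\mathcal A,T)=\sum_{t=1}^T\mathbb E_{x\sim p^t}[f^t(x)]-\min_{\varphi\in\mathcal C}\sum_{t=1}^T\mathbb E_{x\sim p^t}[f^t(\varphi(x,h_t))].
$$

An *adviser* $q$ is a rule that proposes a distribution $q^t$ on $\mathcal N$ before each round $t$, using the past losses and the player's past actions. Advisers do not act, so $h_t$ always refers to the player's history. For $\varphi\in\mathcal C_k$, let $\varphi q$ be the adviser that proposes the law of $\varphi(x,h_t)$ with $x\sim q^t$. Their cumulative losses are

$$
L(q)=\sum_{t=1}^T q^t\cdot f^t,\qquad L(\varphi q)=\sum_{t=1}^T\sum_{i=1}^N q^t(i)\,f^t(\varphi(i,h_t)).
$$

For given sequences of losses and actions, both lie in $[0,T]$ and are linear in $q$. A player who follows the adviser $p$ has regret $\max_{\varphi\in\mathcal C}\,[L(p)-L(\varphi p)]$.

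## 3 Full Information Scenario

The following is Theorem 3 of [14] with an explicit constant. The bigram case $k=2$ is Theorem 2 of [14].

**Theorem 1.** *There is an on-line algorithm $\mathcal A$ such that, for every sequence of losses and every realization of its actions,*

$$
\operatorname{Reg}_{\mathcal C_k}(\mathcal A,T)\le\sqrt{2N^kT\log N}+1.
$$

*Proof.* Put $M=|\mathcal C_k|=N^{N^k}$, $B=\sqrt{2T\log M}$, $\eta=B/T$ and $m=T$.

**1. Correct an adviser.** Given an adviser $q$, define the adviser $q_+$ by

$$
q_+^t=\sum_{\varphi}\frac{w^t_\varphi}{W^t}\,(\varphi q)^t,\qquad w^t_\varphi=\exp\Big(-\eta\sum_{\tau<t}(\varphi q)^\tau\cdot f^\tau\Big),\qquad W^t=\sum_\varphi w^t_\varphi .
$$

Since $e^{-\eta z}\le1-\eta z+\eta^2/2$ for $z\in[0,1]$,

$$
\frac{W^{t+1}}{W^t}\le1-\eta\,q_+^t\cdot f^t+\frac{\eta^2}2\le\exp\Big(-\eta\,q_+^t\cdot f^t+\frac{\eta^2}2\Big).\tag{1}
$$

Multiplying over $t$ gives $e^{-\eta L(\varphi q)}\le W^{T+1}\le Me^{-\eta L(q_+)+\eta^2T/2}$. Hence, for every $\varphi$,

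$$
L(q_+)\le L(\varphi q)+\frac{\log M}{\eta}+\frac{\eta T}2=L(\varphi q)+B.\tag{2}
$$

**2. Repeat and average.** Let $q_0$ always propose the uniform distribution, and let $q_{s+1}=(q_s)_+$. In round $t$, the algorithm computes $q_0^t,\dots,q_{m-1}^t$ in this order and plays their average $p^t$. By linearity and (2), for every $\varphi$,

$$
\begin{aligned}
L(p)-L(\varphi p)&=\frac1m\sum_{s=0}^{m-1}\big[L(q_s)-L(\varphi q_s)\big]\\
&\le B+\frac1m\sum_{s=0}^{m-1}\big[L(q_s)-L(q_{s+1})\big]
=B+\frac{L(q_0)-L(q_m)}m\le B+\frac Tm .
\end{aligned}\tag{3}
$$

The right-hand side equals $\sqrt{2N^kT\log N}+1$. $\square$

**Remark 1.** The bound holds on every run, so it also holds in expectation and when $f^t$ is chosen adaptively. If $T$ is unknown, restart the weights on blocks of lengths $1,2,4,\dots$, tuning each block to its length and keeping the true history $h_t$. The proof also covers an unfinished block, and the regret against a given $\varphi$ adds over blocks. For all $T$ simultaneously, the regret is then at most

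$$
\sum_{r\ge0\,:\,2^r\le T}\Big(\sqrt{2^{r+1}\log M}+1\Big)\le10\sqrt{N^kT\log N}.
$$

**Remark 2.** The $M$ weights need not be stored. Let $G^t(i,h,j)=\sum_{\tau<t:\,h_\tau=h}q^\tau(i)f^\tau(j)$. Then $w^t_\varphi=\prod_{i,h}e^{-\eta G^t(i,h,\varphi(i,h))}$, so the values $\varphi(i,h)$ are independent under the normalized weights, and

$$
q_+^t(j)=\sum_{i=1}^N q^t(i)\,\frac{e^{-\eta G^t(i,h_t,j)}}{\sum_{l}e^{-\eta G^t(i,h_t,l)}}.
$$

Each level thus stores $N^{k+1}$ numbers and takes $O(N^2)$ operations per round. By (3), $m=\lceil T/B\rceil$ levels already give regret at most $2B$, at a cost per round of $O\big(N^2+N^2\sqrt{T/(N^k\log N)}\big)$. This is within the $O(N^{k+1})$ cost reported in [14] when $T\le N^{3k-2}\log N$. For much longer horizons, the simpler proof comes with a slower algorithm.

## 4 State-Dependent Bounds

The history may matter for only some pairs of actions. For $\mathcal S\subseteq\mathcal N^2$, let $\mathcal C_{2,\mathcal S}$ consist of those $\varphi\in\mathcal C_2$ for which some $\tilde\varphi\colon\mathcal N\to\mathcal N$ satisfies $\varphi(i,j)=\tilde\varphi(i)$ for all $(i,j)\in\mathcal S$. Theorem 4 of [14] now follows by counting.

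**Theorem 2.** *There is an on-line algorithm $\mathcal A$ with $\operatorname{Reg}_{\mathcal C_{2,\mathcal S}}(\mathcal A,T)\le\sqrt{2T(|\mathcal S^c|+N)\log N}+1$.*

*Proof.* The proof of Theorem 1 applies unchanged to any subclass of $\mathcal C_k$ of size $M\ge2$. A member of $\mathcal C_{2,\mathcal S}$ is determined by $\tilde\varphi$ and by its values on $\mathcal S^c$, so $M\le N^{N+|\mathcal S^c|}$. $\square$

## 5 Adversaries with Bounded Memory

Mohri and Yang suggest treating losses with memory by the batching method of [3], which turns a $\sqrt T$ rate into $T^{2/3}$. When the whole loss function is observed, our argument retains the rate $\sqrt T$.

Let $f^t\colon\mathcal N^{d+1}\to[0,1]$ be fixed in advance and revealed in full after round $t$. For an action sequence $x=(x_1,\dots,x_T)$, define its loss and its modification by

$$
\Lambda(x)=\sum_{t=1}^Tf^t(x_t,\dots,x_{t-d}),\qquad(\varphi x)_t=\varphi(x_t,\dots,x_{t-k+1})\quad(1\le t\le T).
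$$

As in the policy regret of [3], the competitor is charged for the entire modified sequence.

**Theorem 3.** *There is an on-line algorithm whose action sequence $a$ satisfies*

$$
\mathbb E\Big[\Lambda(a)-\min_{\varphi\in\mathcal C_k}\Lambda(\varphi a)\Big]\le\sqrt{(4d+2)N^kT\log N}+1.
$$

The proof, in Appendix 8, uses a correction step that rarely switches between swap functions. This device is known for external regret [11, 9, 2]. It requires a learner's input to be independent of its own random choices, which we can arrange because each level corrects only the level before it.

## 6 Bandit Scenario

We return to loss vectors $f^t\in[0,1]^N$, fixed in advance, and now let the player see only $f^t(a_t)$. Running the algorithm of Theorem 1 on estimated losses gives the rates of [14, Theorems 7 and 8].

**Theorem 4.** *There is a bandit algorithm $\mathcal A$ with $\mathbb E[\operatorname{Reg}_{\mathcal C_k}(\mathcal A,T)]\le4\sqrt{N^{k+1}T\log N}+1$.*

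Appendix 9 gives the proof. It uses the implicit exploration estimate of Kocák et al. [12] and a moment bound due to Neu [16], which we rederive.

## 7 Conclusion

The conditional swap regret bound follows from the exponential weights inequality and one telescoping sum. The player never has to find a distribution that its own corrections leave unchanged: it suffices to correct repeatedly and average. The competitor class enters the analysis only through its size, and changing the correction step handles bounded memory and bandit feedback.

# Appendix

Throughout the appendix, $M=|\mathcal C_k|$, so that $\log M=N^k\log N$.

## 8 Proof of Theorem 3

Put $B=\sqrt{(4d+2)T\log M}$ and $\eta=2\log M/B$.

**1. Correct a sequence.** Fix a sequence $x$ whose term $x_t$ is available before round $t$. Let $\ell^t_\varphi$ be the $t$-th term of the sum $\Lambda(\varphi x)$. Let $\pi^t$ be the distribution on $\mathcal C_k$ proportional to $\exp(-\eta\sum_{\tau<t}\ell^\tau_\varphi)$. The calculation in (1) and (2) gives

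$$
\sum_{t=1}^T\pi^t\cdot\ell^t\le\min_\varphi\Lambda(\varphi x)+\frac{\log M}\eta+\frac{\eta T}2.
$$

In one round each weight is multiplied by a number in $[e^{-\eta},1]$, so $\pi^{t+1}\ge e^{-\eta}\pi^t$ coordinatewise. Draw $\varphi_1\sim\pi^1$. After round $t$, set $\varphi_{t+1}=\varphi_t$ with probability $e^{-\eta}$, and otherwise draw $\varphi_{t+1}$ from the distribution $(\pi^{t+1}-e^{-\eta}\pi^t)/(1-e^{-\eta})$. By induction $\varphi_t\sim\pi^t$, and each switch has probability at most $1-e^{-\eta}\le\eta$.

Output $y_t=(\varphi_tx)_t$. With probability at least $1-d\eta$, we have $\varphi_\tau=\varphi_t$ for all $\max(1,t-d)\le\tau\le t$. In that event the loss of $y$ in round $t$ is $\ell^t_{\varphi_t}$, and otherwise it is at most $1$. Therefore

$$
\mathbb E\,\Lambda(y)\le\min_\varphi\Lambda(\varphi x)+\frac{\log M}\eta+\Big(d+\frac12\Big)\eta T=\min_\varphi\Lambda(\varphi x)+B.\tag{4}
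$$

**2. Repeat and average.** Let $x^{(0)}$ be a constant sequence, and obtain $x^{(s+1)}$ from $x^{(s)}$ by Step 1 with fresh randomness. All levels can be simulated on-line because the loss functions are revealed in full. Since these functions are fixed in advance, $x^{(s)}$ is independent of the randomness of level $s+1$. Thus (4) applies conditionally on $x^{(s)}$.

Before play begins, draw $\sigma$ uniformly from $\{0,\dots,T-1\}$, independently of all levels, and play $a=x^{(\sigma)}$. Then

$$
\mathbb E\Big[\Lambda(a)-\min_\varphi\Lambda(\varphi a)\Big]\le B+\frac1T\sum_{s=0}^{T-1}\mathbb E\big[\Lambda(x^{(s)})-\Lambda(x^{(s+1)})\big]\le B+1.\qquad\square
$$

## 9 Proof of Theorem 4

Run the algorithm of Theorem 1 with $m=T$ and $\eta=\sqrt{\log M/(NT)}$, replacing $f^t$ by

$$
g^t(j)=\frac{f^t(j)\,\mathbf 1\{a_t=j\}}{p^t(j)+\eta}.
$$

Write $\widehat L(q)=\sum_tq^t\cdot g^t\ge0$, and let $\mathbb E_t$ denote expectation conditional on the first $t-1$ rounds. Since $q_0$ is uniform, $p^t(j)\ge1/(mN)$. The regret is at most

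$$
\big[L(p)-\widehat L(p)\big]+\max_\varphi\big[\widehat L(p)-\widehat L(\varphi p)\big]+\max_\varphi\big[\widehat L(\varphi p)-L(\varphi p)\big].
$$

We bound the expectation of each term.

**First term.** We have $\mathbb E_t[p^t\cdot(f^t-g^t)]=\sum_j\eta\,p^t(j)f^t(j)/(p^t(j)+\eta)\le\eta N$. This term contributes at most $\eta NT$.

**Second term.** Use $e^{-\eta z}\le1-\eta z+\eta^2z^2/2$ for $z\ge0$, together with $(v\cdot g^t)^2\le v\cdot(g^t)^2$ for any distribution $v$, where $(g^t)^2$ is the coordinatewise square. Then (1) holds for $g^t$ with $\frac{\eta^2}2\,q_+^t\cdot(g^t)^2$ in place of $\frac{\eta^2}2$. Telescoping as in (3), and using $\frac1m\sum_{s<m}q^t_{s+1}\le p^t+q^t_m/m$, gives

$$
\max_\varphi\big[\widehat L(p)-\widehat L(\varphi p)\big]\le\frac{\widehat L(q_0)}m+\frac{\log M}\eta+\frac\eta2\sum_{t=1}^T\Big(p^t+\frac{q_m^t}m\Big)\cdot(g^t)^2 .
$$

Since $\mathbb E_t\,g^t(j)\le1$, we have $\mathbb E\,\widehat L(q_0)\le T$. Since $\mathbb E_t[g^t(j)^2]\le1/p^t(j)\le mN$, each summand has expectation at most $2N$. This term contributes at most $1+\log M/\eta+\eta NT$.

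**Third term.** Fix $\varphi$, and let $v=(\varphi p)^t$ and $z=\eta\,v(a_t)f^t(a_t)/p^t(a_t)$. Because $v(a_t)f^t(a_t)\le1$,

$$
\eta\,v\cdot g^t\le\frac z{1+z}\le\log(1+z).
$$

The vector $v$ is determined before round $t$, so $\mathbb E_t\,e^{\eta v\cdot g^t}\le1+\eta\,v\cdot f^t\le e^{\eta v\cdot f^t}$. Iterating over $t$ yields $\mathbb E\exp\big(\eta[\widehat L(\varphi p)-L(\varphi p)]\big)\le1$. Summing over $\varphi$ and applying Jensen's inequality shows that this term contributes at most $\log M/\eta$.

The three contributions add up to $1+2\log M/\eta+2\eta NT=1+4\sqrt{N^{k+1}T\log N}$. $\square$
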